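\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\widehat{\mathbb{E}}}
\newcommand{\Lm}{\hat{\mathcal L}_m}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\fG}{\mathrm G}
\newcommand{\fA}{\mathrm A}
\newcommand{\fU}{\mathrm U}
\newcommand{\fM}{\mathrm M}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sech}{\operatorname{sech}}

\title{Learning an Adaptive Mean Estimator in Context:\\ A Short Gradient-Flow Proof}
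\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{eppert} proved that stagewise gradient flow trains a two-expert attention network to estimate a location without being told the noise family.
The trained network is efficient for Gaussian noise, has risk $\cO(n^{-2+\epsilon})$ for uniform noise, and has risk $\cO(\sigma_n^2/n)$ for a Gaussian mixture with component variance $\sigma_n^2$.
We give a short, self-contained proof of their theorem that treats the softmax mixture of experts and the gated linear unit (GLU) together.
The main observation is that the squared norm of the sum of the two gating vectors controls the time integral of the squared normalization error.
The GLU therefore follows the softmax dynamics up to a perturbation with bounded integral, and a perceptron-type argument tolerates any such perturbation.
No fast--slow reduction, classification of stationary points or loss barrier is needed.
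The proof also removes the assumptions that the prior variance and the initialization variance are small, and it gives a deterministic stopping time for the first stage.
\end{abstract}

\section{Introduction}

A network pretrained on many statistical tasks can be applied to a new dataset by placing that dataset in its context \citep{garg}.
Such a network can even select a procedure that suits the data it is shown \citep{bai}.
Proving that gradient-based training finds this behavior is harder than proving that the network can represent it.

\citet{eppert} gave such a proof for location estimation.
In their model, each context is a sample from one of two location families.
Two attention experts estimate the location, and a gating layer weights their outputs.
Training first moves the gates, which learn to send each family to its own expert.
It then moves the experts, which specialize until each attains nearly the optimal rate for its family.

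Much of their proof concerns the first stage.
For the GLU, they classify the stationary points of a truncated loss and prove fast convergence to a manifold of normalized gates.
They then reduce to a slow flow on that manifold, show that it escapes the suboptimal corners, and finish with a loss barrier.
These steps are transferred from the truncated loss to the population loss and then to the empirical loss.
The transfer requires the prior variance of the location to be small.

In this paper, \emph{we prove the same theorem by following the empirical flow directly}.
Our contributions are threefold:
\begin{itemize}
\item \textbf{One argument for both architectures.}
An energy inequality bounds the total effect of imperfect normalization (Lemma~\ref{lem:gradients}).
Two scalar differential equations then determine the gates (Lemma~\ref{lem:margins}).
\item \textbf{Shorter statistical estimates.}
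One linearization covers all three noise laws, and one concentration bound covers both stages.
A sine series gives both covariance inequalities needed for the uniform law.
Apart from textbook facts, the only result we use without proof is Rosenthal's inequality.
\item \textbf{Fewer assumptions.}
The prior variance and the initialization variance may be any positive constants, and the number of tasks need not be polynomially bounded.
The first stage may be stopped at the deterministic time $c_0n^2$.
\end{itemize}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\sigma(x)=1/(1+e^{-x})$.
Positive constants $c,C$ may change from line to line.
They may depend on the fixed quantities $\eta,\epsilon,d,\sigma_\mu,\sigma_\theta$ below, but not on $n$.
The relation $a\asymp b$ means $cb\le a\le Cb$.
Throughout, $n$ is sufficiently large.

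\section{Problem and architectures}

The three definitions in this section are those of \citet{eppert}, with two experts.

\begin{definition}[Tasks]
Draw $\mu\sim\cN(0,\sigma_\mu^2)$.
Independently of $\mu$, draw a uniformly random label $j\in\{\fG,\fA\}$ and then $\bxi=(\xi_1,\dots,\xi_n)\sim Q_j^{\otimes n}$.
The task is $(\bX,\mu)$ with $X_i=\mu+\xi_i$, and its label is hidden.
Here $Q_\fG=\cN(0,1)$, and $Q_\fA$ is one of
\[
Q_\fU=\mathrm{Unif}[-\sqrt3,\sqrt3],\qquad
Q_\fM=\tfrac12\cN(-a_n,\sigma_n^2)+\tfrac12\cN(a_n,\sigma_n^2),\quad a_n=\sqrt{1-\sigma_n^2}.
\]
\end{definition}

We write $\E_j$ for expectation given the label $j$, and $\E=\frac12(\E_\fG+\E_\fA)$.
The risk of an estimator on a fresh task is $R_{j,n}(\widehat\mu)=\E_j[(\widehat\mu(\bX)-\mu)^2]$.
The same expectation with $\mu$ held fixed is $R_{j,n}(\widehat\mu;\mu)$.

\subsection{Architecture}

\begin{definition}[Network]
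The attention head and its symmetrization are
\[
h(\bx,\lambda)=\frac{\sum_ix_ie^{\lambda x_i}}{\sum_ie^{\lambda x_i}},\qquad
g(\bx,\lambda)=\frac{h(\bx,\lambda)+h(\bx,-\lambda)}2 .
\]
Let $P_d=I_d-\mathbf1\mathbf1^\top/d$, $\phi(\bx)=(h(\bx,\omega_i))_{i=1}^d$ and $\bz=P_d\phi/|P_d\phi|$.
The network outputs $\widehat\mu_{\theta,\lambda}(\bx)=\sum_{k=1}^2w_k(\bx)g(\bx,\lambda_k)$, where
\[
w_k=\frac{e^{\ip{\theta_k,\bz}}}{e^{\ip{\theta_1,\bz}}+e^{\ip{\theta_2,\bz}}}\quad\text{(softmax MoE)}
\qquad\text{or}\qquad
w_k=\sigma(\ip{\theta_k,\bz})\quad\text{(GLU)}.
\]
The initialization consists of independent $\omega_i\sim\cN(0,1)$, $\lambda_k(0)\sim\mathrm{Unif}[-1,1]$ and $\theta_k(0)\sim\cN(0,\sigma_\theta^2I_d)$.
The experts are then labeled so that $|\lambda_1(0)|<|\lambda_2(0)|$.
The vector $\omega$ is never trained.
\end{definition}

\subsection{Training protocol}

\begin{definition}[Stagewise gradient flow]
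Let $\Em$ be the average over $m$ independent tasks, and let $\Lm=\frac12\Em[(\widehat\mu_{\theta,\lambda}(\bX)-\mu)^2]$.
On $[0,t_\theta]$, run $\dot\theta=-\nabla_\theta\Lm$ with $\lambda$ frozen.
On $[t_\theta,t_\lambda]$, run $\dot\lambda=-\nabla_\lambda\Lm$ on the same tasks with $\theta$ frozen.
The time $t_\lambda$ is the first time at which $|\lambda_2|$ equals
\[
\Lambda=n^{1-\epsilon}\quad\text{(uniform)},\qquad
\Lambda=\frac{\log(1/\sigma_n^2)}{4a_n}\quad\text{(mixture)}.
\]
\end{definition}

\section{Main results}

\begin{theorem}[Main result; proof in Appendix~\ref{app:assembly}]
\label{thm:main}
Fix $\eta,\epsilon\in(0,1)$, $d\ge3$, and any $\sigma_\mu^2,\sigma_\theta^2>0$, all independent of $n$.
Let $m\ge n^{1+\epsilon/2}$.
For the mixture, assume $n^{-1+\epsilon}\le\sigma_n^2=o(1)$.
There is a constant $c_0>0$ such that, with $t_\theta=c_0n^2$ and $n$ sufficiently large, the following holds with probability at least $1-\eta$ over the initialization and the training tasks.
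The time $t_\lambda$ is finite, and $\widehat\mu=\widehat\mu_{\theta(t_\theta),\lambda(t_\lambda)}$ satisfies
\[
R_{\fG,n}(\widehat\mu)=\frac{1+o(1)}n,\qquad
R_{\fA,n}(\widehat\mu)=
\begin{cases}
\cO(n^{-2+\epsilon}),&\text{uniform},\\
\cO(\sigma_n^2/n),&\text{mixture}.
\end{cases}
\]
Moreover, for all $\mu\in\mathbb R$ and $j\in\{\fG,\fA\}$,
\[
R_{j,n}(\widehat\mu;\mu)\le2R_{j,n}(\widehat\mu)+\frac{C\mu^2}{n^2}\quad\text{(GLU)},\qquad
R_{j,n}(\widehat\mu;\mu)=R_{j,n}(\widehat\mu)\quad\text{(softmax MoE)}.
\]
\end{theorem}

This contains Theorem~3.1 of \citet{eppert}.
That theorem has the same conclusions for some finite $t_\theta$, assuming that $\sigma_\mu^2$ and $\sigma_\theta^2$ are small and that $m=\widetilde\Omega(n^{1+\epsilon})$ is polynomial in $n$.
Our proof also gives the conclusions for any other, possibly data-dependent, $t_\theta$ at which their first-stage target \eqref{eq:Theta} is met.
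Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{The main steps of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.16\linewidth}p{0.45\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & \citet{eppert} & This paper\\
\midrule
Normalization & Polyak--\L{}ojasiewicz phase, fast--slow reduction, higher-order gradient expansions & The energy inequality \eqref{eq:energy}\\
Expert selection & Stationary points, escape from corners, gradient lower bounds, loss barriers & Sum and difference of two margins\\
Uniform law & Pointwise comparison of influence functions, and a power series with tabulated coefficients & One sine series\\
Sampling error & Separate covering bounds for the loss and for the gradient in each stage & One grid bound\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Pretraining dynamics}

Since $h(\bX,\lambda)=\mu+h(\bxi,\lambda)$, the feature $\bz$ and the gates depend only on $\bxi$.
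With $g_k=g(\bxi,\lambda_k)$, the estimation error is
\begin{equation}
\widehat\mu-\mu=y+\mu r,\qquad y=w_1g_1+w_2g_2,\qquad r=w_1+w_2-1,
\label{eq:error}
\end{equation}
and $(y,r)$ is independent of $\mu$.
We call $r$ the normalization error.

Let $M_j(\lambda)=\E_j[e^{\lambda\xi_1}]$ and $m_j=(\log M_j)'$.
Replacing $h(\bxi,\omega_i)$ by $m_j(\omega_i)$ in $\bz$ and $w_k$ defines $\bar\bz_j$ and $\bar w_{kj}$.
The target of the first stage is the set
\begin{equation}
\Theta_n(C_1)=\Bigl\{\theta:\ \max_k|\theta_k|\le C_1\log n,\ \
\max\{1-\bar w_{1\fG}+\bar w_{2\fG},\ \bar w_{1\fA}+1-\bar w_{2\fA}\}\le C_1/n\Bigr\}.
\label{eq:Theta}
\end{equation}
Under family $j$, the influence function, covariance and variance of the experts are
\[
\psi_\lambda(x)=\frac{\partial}{\partial\lambda}\frac{\sinh(\lambda x)}{M_j(\lambda)},\qquad
\Sigma_j(a,b)=\E_j[\psi_a(\xi_1)\psi_b(\xi_1)],\qquad V_j(\lambda)=\Sigma_j(\lambda,\lambda).
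\]
Appendix~\ref{app:outline} fixes a compact set $\cK$ of initializations that has probability at least $1-\eta/2$.
All lemmas are conditional on an initialization in $\cK$ and hold uniformly over $\cK$.

\subsection{Stage 1: gating dynamics}

\begin{lemma}[Gating dynamics; proof in Appendix~\ref{app:gating}]
\label{lem:stage1}
There are constants $c_0,C_1$ such that, for either architecture, $\theta(c_0n^2)\in\Theta_n(C_1)$ with probability $1-\cO(1/n)$.
\end{lemma}

\paragraph{Proof sketch.}
For the GLU, write $\theta_1=s+v$ and $\theta_2=s-v$.
The softmax MoE corresponds to $s=0$.
As long as $s$ is bounded, every context satisfies
\[
\ip{s,\nabla_s(r^2)}\ge cr^2,\qquad |\nabla_v(r^2)|\le2r^2 .
\]
The normalization loss can therefore move $v$ only by spending a proportional amount of $|s|^2$.
Its total effect on $v$ is bounded, though not necessarily small.

The rest of the loss pushes $v$ along $\bar\bz_\fG$ and $-\bar\bz_\fA$.
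Both pushes increase the sum of the margins $\ip{v,\bar\bz_\fG}$ and $-\ip{v,\bar\bz_\fA}$.
When the margins are far apart, the smaller one receives the stronger push.
Hence both equal $\log(1+t/n)+\cO(1)$, and a bounded perturbation changes only the $\cO(1)$ term.

\subsection{Stage 2: expert dynamics}

\begin{lemma}[Expert dynamics; proof in Appendix~\ref{app:experts}]
\label{lem:stage2}
Fix $C_1$.
With probability $1-\cO(1/n)$, simultaneously for all frozen $\theta\in\Theta_n(C_1)$, the second stage satisfies $\lambda_1(t_\lambda)=o(1)$ and
\[
t_\lambda-t_\theta\asymp n^{4-3\epsilon}\quad\text{(uniform)},\qquad
t_\lambda-t_\theta\asymp n/\sigma_n^2\quad\text{(mixture)}.
\]
\end{lemma}

As in \citet{eppert}, the reason is that each expert now descends its own variance: $4n\dot\lambda_1\approx-V_\fG'(\lambda_1)$ and $4n\dot\lambda_2\approx-V_\fA'(\lambda_2)$.

\subsection{Efficiency of the final estimator}

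\begin{lemma}[Accuracy; proof in Appendix~\ref{app:accuracy}]
\label{lem:risk}
Fix $C_1$.
Uniformly over $\theta\in\Theta_n(C_1)$, $|\lambda_1|\le1$ and $|\lambda_2|=\Lambda$,
\[
R_{\fG,n}(\widehat\mu_{\theta,\lambda})=(1+o(1))\frac{V_\fG(\lambda_1)}n,\qquad
R_{\fA,n}(\widehat\mu_{\theta,\lambda})=(1+o(1))\frac{V_\fA(\Lambda)}n,\qquad
\E_j[r^2]\le\frac C{n^2}.
\]
\end{lemma}

\section{Related work}

\paragraph{The original proof.}
To our knowledge, \citet{eppert} give the only earlier proof of the theorem.
We keep several of their ideas and prove them again here.
These are the separation of the population features, the ordering of the expert covariances (their \emph{expert hierarchy}), the multiplicative stability of sigmoid gates, and the decomposition \eqref{eq:error}.
We also keep their plan for the second stage, including linearization, moment bounds on a grid, and the estimate \eqref{eq:tiltvar}.
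The main new ingredients are the energy inequality, its combination with a margin argument, and the sine-series calculation.

\paragraph{Margins and routing dynamics.}
Comparing progress along a separating direction with the growth of the norm goes back to the perceptron bound of \citet{novikoff}.
Logarithmic growth of margins is familiar from logistic regression on separable data \citep{soudry}.
\citet{mei} prove $1/t$ rates for softmax policy gradients, and \citet{chen} and \citet{kawata} show that routers learn cluster structure.
\citet{xu} use a dissipation estimate to bound the total motion of the logits in a softmax model with freely trained expert outputs.
Our energy inequality is similar in spirit, but concerns unnormalized gates whose logits keep growing.

\paragraph{Adaptive estimation.}
Efficient estimation of a symmetric location with unknown shape is classical \citep{stone}.
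\citet{compton} and \citet{wang} study adaptation to faster rates, such as that of the uniform law.
Their estimators are designed rather than learned.

\section{Discussion}

\citet{eppert} suggest that a bound on $\sigma_\mu^2$ may be unavoidable for a simple architecture, and they ask for an architecture that handles arbitrary $\sigma_\mu^2$.
Theorem~\ref{thm:main} shows that both of their architectures do so under gradient flow, once $n$ is large.
The required $n$ depends on $\sigma_\mu$ and $\sigma_\theta$, so the theorem does not rule out failure at a fixed context length or with large discrete steps.
Our argument uses that there are two experts and two families.
Like the original, it does not cover joint training of $\theta$ and $\lambda$.

\section{Conclusion}

The adaptivity theorem can be proved without describing how the GLU normalizes its gates.
It is enough that normalization has a bounded total effect on routing and that routing tolerates bounded perturbations.
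This shortens the proof and removes its two smallness assumptions.

\appendix

\section{Outline}
\label{app:outline}

\paragraph{Proof map.}
Appendix~\ref{app:main} states four auxiliary estimates and assembles the theorem.
Appendices~\ref{app:accuracy}--\ref{app:experts} prove Lemmas~\ref{lem:stage1}--\ref{lem:risk}.
Appendices~\ref{app:cov} and~\ref{app:conc} prove the auxiliary estimates, without using the dynamics.

\paragraph{Initialization.}
Let $m^\circ=m_\fU$ for the uniform alternative and $m^\circ=\tanh$ for the mixture.
In the second case, $m_\fM(\lambda)=\sigma_n^2\lambda+a_n\tanh(a_n\lambda)$ converges to $m^\circ$ locally uniformly.
Also $m_\fG(\lambda)=\lambda$.
The function $m^\circ$ is analytic, bounded and nonconstant, so its graph meets any line in a countable set.
Conditioning on $\omega_1,\omega_2$ and using $d\ge3$, we see that $\mathbf1$, $\omega$ and $(m^\circ(\omega_i))_{i}$ are almost surely linearly independent.
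Almost surely, we also have $0<|\lambda_1(0)|<|\lambda_2(0)|\le1$.

Choose a compact set $\cK$ of triples $(\omega,\lambda(0),\theta(0))$ with these two properties and with probability at least $1-\eta/2$.
By compactness,
\begin{equation}
|P_d(m_j(\omega_i))_i|\ge c,\qquad \gamma:=\ip{\bar\bz_\fG,\bar\bz_\fA}\le1-c,\qquad |\lambda_2(0)|\ge c\qquad\text{on }\cK.
\label{eq:geometry}
\end{equation}
The loss is even in each $\lambda_k$, so we may assume $0<\lambda_1(0)<\lambda_2(0)\le1$.

\paragraph{Moment bounds.}
We use an $L^p$ version of the stochastic domination notation of \citet{eky}.
Let $Y$ be a function of one task, and let $\Phi\in[0,C]$ be deterministic.
Both may depend on $n$ and on parameters.
We write $Y\prec\Phi$, or $Y=\cO_\prec(\Phi)$, if for all fixed $p\ge1$ and $\delta>0$,
\[
\|Y\|_p\le n^\delta\Phi+n^{-1/\delta}\qquad\text{for large $n$, uniformly in the parameters.}
\]
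Such bounds absorb powers of $\log n$, and by H\"older's inequality they can be added and multiplied.
Call an event \emph{negligible} if its probability decays faster than every power of $n$.
If $Y\prec n^{-c}$, then $\{|Y|>1/2\}$ is negligible by Markov's inequality.
If $Y\prec1$, then by H\"older's inequality it suffices to prove $Y\prec\Phi$ outside a negligible event.

The maximum of $n$ variables with bounded moments of every order has $L^p$ norm at most $C_pn^{1/p}$ for every $p$, so it is $\cO_\prec(1)$.
In particular,
\[
R:=1+|\mu|+\max_i|\xi_i|\prec1 .
\]
Primes on $h$ and $g$ denote derivatives in $\lambda$.
The quantities $h,h',h''$ at $(\bxi,\lambda)$ are the first three cumulants of a law on $\{\xi_1,\dots,\xi_n\}$, and $|\bz|=1$.
Hence the first and second derivatives of $(\widehat\mu-\mu)^2$ in $(\theta,\lambda)$ are bounded by $CR^4$.
In particular, both flows exist for all time.

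Finally, the inequality of \citet{rosenthal} states that for i.i.d.\ centered $W_i$ and $p\ge2$,
\begin{equation}
\Bigl\|\frac1N\sum_{i=1}^NW_i\Bigr\|_p\le C_p\bigl(N^{-1/2}\|W_1\|_2+N^{-1+1/p}\|W_1\|_p\bigr)\le2C_pN^{-1/2}\|W_1\|_p .
\label{eq:rosenthal}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Auxiliary estimates}

Set $\ell=\max\{1,|\lambda|\}$ for the uniform law, and $\ell=1$ for the other two laws.

\begin{lemma}[Expert covariance; proof in Appendix~\ref{app:cov}]
\label{lem:cov}
\leavevmode
\begin{enumerate}
\item[(a)] $V_\fG(\lambda)=\cosh(\lambda^2)+\lambda^2\sinh(\lambda^2)$.
\item[(b)] At $\lambda=\lambda(0)$ and for $k=1,2$,
\[
\Sigma_\fG(\lambda_k,\lambda_2)-\Sigma_\fG(\lambda_k,\lambda_1)\asymp1,\qquad
\Sigma_\fA(\lambda_k,\lambda_1)-\Sigma_\fA(\lambda_k,\lambda_2)\asymp1 .
\]
\item[(c)] On $[\lambda_2(0),\Lambda]$, we have $V_\fU(\lambda)\asymp1/\lambda$ and $V_\fM(\lambda)\asymp e^{-4a_n\lambda}$.
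In both cases, $-V_\fA'\asymp V_\fA/\ell$ and $V_\fA\ge cn^{-1+\epsilon}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Linearization; proof in Appendix~\ref{app:conc}]
\label{lem:lin}
Let $\Psi(\lambda)=n^{-1}\sum_i\psi_\lambda(\xi_i)$.
\begin{enumerate}
\item[(a)] Under each family, for $|\lambda|\le C$, we have $h(\bxi,\lambda)-m_j(\lambda)\prec n^{-1/2}$, $\|\psi_\lambda(\xi_1)\|_p\le C_p$ and $\|\Psi\|_p+\|\Psi'\|_p\le C_pn^{-1/2}$.
\item[(b)] Under $\fA$, for $\lambda\in[\lambda_2(0),\Lambda]$, we have $\Psi\prec\sqrt{V_\fA/n}$ and $\Psi'\prec\ell^{-1}\sqrt{V_\fA/n}$.
\item[(c)] In both settings, $g(\bxi,\lambda)-\Psi\prec1/n$ and $g'(\bxi,\lambda)-\Psi'\prec1/(n\ell)$.
\end{enumerate}
\end{lemma}

Since $\psi_\lambda$ is odd and $Q_j$ is symmetric, $\psi_\lambda(\xi_1)$ is centered.
Therefore
\begin{equation}
\E_j[\Psi(a)\Psi(b)]=\Sigma_j(a,b)/n,\qquad \E_j[\Psi\Psi']=V_j'/(2n).
\label{eq:Psi}
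\end{equation}

\begin{lemma}[Gate concentration; proof in Appendix~\ref{app:conc}]
\label{lem:gate}
Under family $j$, we have $\bz-\bar\bz_j\prec n^{-1/2}$.
For $f\in\{\sigma,\sigma'\}$ and $|u|\le2\log^2n$,
\[
f(\ip{u,\bz})-f(\ip{u,\bar\bz_j})\prec n^{-1/2}\sigma'(\ip{u,\bar\bz_j}).
\]
\end{lemma}

Every gate has the form $\sigma(\ip{u,\bz})$, with $u=\theta_k$ or $u=\pm(\theta_1-\theta_2)$.
Let $k(\fG)=1$ and $k(\fA)=2$.
For $\theta\in\Theta_n(C_1)$ and arbitrary $\lambda$, Lemma~\ref{lem:gate}, \eqref{eq:error} and $|g_k|\le R$ give
\begin{equation}
w_k-\bar w_{kj}\prec n^{-3/2},\qquad \widehat\mu-\mu=g_{k(j)}+\cO_\prec(1/n)\qquad\text{under family }j.
\label{eq:routed}
\end{equation}

\begin{lemma}[Sampling error; proof in Appendix~\ref{app:conc}]
\label{lem:sample}
Let $F(\vartheta)$ be a function of one task and of $\vartheta\in[-n,n]^N$, with $N$ fixed and $|F|+|\nabla_\vartheta F|\le CnR^4$.
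Suppose that $F(\vartheta)\prec\Phi(\vartheta)$ under both families, for $\vartheta$ in a deterministic subset of the cube.
With probability at least $1-2/n$, simultaneously on that subset,
\[
|\Em F(\vartheta)-\E F(\vartheta)|\le n^{-1/2}\Phi(\vartheta)+n^{-4}.
\]
\end{lemma}

\subsection{Theorem assembly}
\label{app:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\eta/2-\cO(1/n)\ge1-\eta$, the initialization lies in $\cK$ and Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} both apply.
The latter is uniform in $\theta$, so it covers the data-dependent value $\theta(t_\theta)$.
Thus $t_\lambda<\infty$ and $\lambda_1(t_\lambda)=o(1)$.
By Lemma~\ref{lem:cov},
\[
V_\fG(\lambda_1(t_\lambda))=1+o(1),\qquad V_\fU(\Lambda)\asymp n^{-1+\epsilon},\qquad V_\fM(\Lambda)\asymp\sigma_n^2 .
\]
Lemma~\ref{lem:risk} now gives the three rates.

By \eqref{eq:error}, $R_{j,n}(\widehat\mu)=\E_j[y^2]+\sigma_\mu^2\E_j[r^2]$, while $R_{j,n}(\widehat\mu;\mu)\le2\E_j[y^2]+2\mu^2\E_j[r^2]$.
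Since $\E_j[r^2]\le C/n^2$, this proves the bound for the GLU.
For the softmax MoE, $r=0$ and both risks equal $\E_j[y^2]$.
\end{proof}

\section{Accuracy of the final estimator}
\label{app:accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
By evenness, take $\lambda_2=\Lambda$.
Under family $j$, \eqref{eq:routed} and Lemma~\ref{lem:lin}(c) give $\widehat\mu-\mu=\Psi(\lambda_{k(j)})+\cO_\prec(1/n)$.
By \eqref{eq:Psi} and Lemma~\ref{lem:cov}, the first term has $L^2$ norm $(V_j(\lambda_{k(j)})/n)^{1/2}\ge cn^{-1+\epsilon/2}$.
The remainder is of smaller order, which proves the two risk formulas.
Finally, $r=\bar w_{1j}+\bar w_{2j}-1+\cO_\prec(n^{-3/2})$ by \eqref{eq:routed}, so $\|r\|_2\le C/n$.
\end{proof}

\section{Gating-layer dynamics}
\label{app:gating}

\subsection{Flow reparameterization}

For the GLU, let $s=(\theta_1+\theta_2)/2$ and $v=(\theta_1-\theta_2)/2$.
For the softmax MoE, let $s=0$ and $v=\theta_1-\theta_2$; there $\theta_1+\theta_2$ is constant along the flow.
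In both cases,
\[
w_1=\sigma(\beta+\alpha),\qquad w_2=\sigma(\beta-\alpha),\qquad\text{where }\alpha=\ip{v,\bz},\quad\beta=\ip{s,\bz}.
\]
We use these formulas to regard $\Lm$ as a function of $(v,s)$.
The GLU flow is $(\dot v,\dot s)=-\frac12\nabla\Lm$, and the softmax flow is $\dot v=-2\nabla_v\Lm$ with $s=0$.
Both therefore satisfy
\begin{equation}
\frac d{dt}|s|^2=-\ip{s,\nabla_s\Lm},\qquad \dot v=-\iota\nabla_v\Lm,\quad\iota\in\{\tfrac12,2\}.
\label{eq:flow}
\end{equation}
Define the following deterministic functions of $(v,s)$:
\[
\rho=\E[r^2]^{1/2},\qquad\bar\alpha_j=\ip{v,\bar\bz_j},\qquad q_j=\sigma'(\bar\alpha_j),\qquad q=q_\fG+q_\fA .
\]

\subsection{The empirical gradient}

\begin{lemma}[Gating gradients]
\label{lem:gradients}
Fix $B$.
With probability $1-\cO(1/n)$, for all $|s|\le B$ and $|v|\le\log^2n$,
\begin{align}
\ip{s,\nabla_s\Lm}&\ge c\rho^2-C(n^{-2}+n^{-5/4}q),
\label{eq:grad-s}\\
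-\nabla_v\Lm&=\frac{\kappa_\fG q_\fG\bar\bz_\fG-\kappa_\fA q_\fA\bar\bz_\fA}n+\zeta,\qquad
|\zeta|\le C(\rho^2+n^{-2}+n^{-5/4}q).
\label{eq:grad-v}
\end{align}
Here $\kappa_\fG,\kappa_\fA\asymp1$ are continuous functions of $v$, and the constants may depend on $B$.
\end{lemma}

\begin{proof}
\emph{Pointwise bounds.}
Write $w_k'=w_k(1-w_k)$.
Then $w_1'=\sigma'(\alpha+\beta)$, $w_2'=\sigma'(\alpha-\beta)$, and
\[
r=\sigma(\alpha+\beta)-\sigma(\alpha-\beta)=\int_{\alpha-\beta}^{\alpha+\beta}\sigma'(x)\,dx .
\]
Since $|(\log\sigma')'|\le1$, all values of $\sigma'$ on the interval of integration agree up to a factor $e^{2B}$.
Hence
\begin{equation}
w_k'\le C\sigma'(\alpha),\qquad r\beta w_k'\ge cr^2,\qquad|\beta|w_k'\le C|r|.
\label{eq:pt1}
\end{equation}
On the same interval $\sigma$ varies by $|r|$, so $\sigma'=\sigma(1-\sigma)$ varies by at most $|r|$.
Hence
\begin{equation}
|w_1-\sigma(\alpha)|,\quad|w_2-\sigma(-\alpha)|,\quad|w_k'-\sigma'(\alpha)|,\quad|w_1'-w_2'|\ \le\ |r|.
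\label{eq:pt2}
\end{equation}
By \eqref{eq:error}, $\ip{s,\nabla_s\Lm}=\Em F_s$ and $\nabla_v\Lm=\Em F_v$, where
\begin{align*}
F_s&=(y+\mu r)\bigl[\mu(w_1'+w_2')+w_1'g_1+w_2'g_2\bigr]\beta,\\
F_v&=(y+\mu r)\bigl[\mu(w_1'-w_2')+w_1'g_1-w_2'g_2\bigr]\bz .
\end{align*}

\emph{Sampling error.}
Work under family $j$.
Lemma~\ref{lem:lin} gives $\|g_k\|_p\le C_pn^{-1/2}$.
Lemma~\ref{lem:gate} gives $w_k'\prec q$, and shows that $r$ differs from the constant $\bar r_j=\bar w_{1j}+\bar w_{2j}-1$ by $\cO_\prec(qn^{-1/2})$.
Since $|\bar r_j|\le\sqrt2\rho+\|r-\bar r_j\|_2$, we obtain $r\prec\rho+qn^{-1/2}$.
By \eqref{eq:pt1} and \eqref{eq:pt2},
\[
F_s,\ F_v\prec(\rho+n^{-1/2})(\rho+qn^{-1/2}).
\]
Apply Lemma~\ref{lem:sample} to $F_s$ and to the coordinates of $F_v$.
Replacing $\Em$ by $\E$ costs at most
\begin{equation}
C\bigl(n^{-1/2}\rho^2+\rho/n+n^{-3/2}q+n^{-4}\bigr).
\label{eq:cost}
\end{equation}

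\emph{Expectations.}
The terms linear in $\mu$ have mean zero.
Also, $\E[|r|(g_1^2+g_2^2)]\le C\rho/n$ by Cauchy--Schwarz.
Thus \eqref{eq:pt1} and \eqref{eq:pt2} give, respectively,
\begin{align*}
\E F_s&\ge c\sigma_\mu^2\rho^2-C\rho/n,\\
-\E F_v&=\E\bigl[\sigma'(\alpha)\bigl(\sigma(\alpha)g_1+\sigma(-\alpha)g_2\bigr)(g_2-g_1)\bz\bigr]+\cO(\rho^2+\rho/n).
\end{align*}
In the last expectation, replace $(\alpha,\bz)$ by $(\bar\alpha_j,\bar\bz_j)$ under family $j$.
By Lemma~\ref{lem:gate}, the integrand changes by $\cO_\prec(n^{-3/2}q)$, so its mean changes by at most $n^{-5/4}q+n^{-2}$.
The expectation becomes $n^{-1}\sum_jb_jq_j\bar\bz_j$, with
\[
b_j=\frac n2\,\E_j\bigl[\bigl(\sigma(\bar\alpha_j)g_1+\sigma(-\bar\alpha_j)g_2\bigr)(g_2-g_1)\bigr].
\]
Lemma~\ref{lem:lin} and \eqref{eq:Psi} give $n\E_j[g_k(g_2-g_1)]=\Sigma_j(\lambda_k,\lambda_2)-\Sigma_j(\lambda_k,\lambda_1)+o(1)$.
By Lemma~\ref{lem:cov}(b), $\kappa_\fG:=b_\fG\asymp1$ and $\kappa_\fA:=-b_\fA\asymp1$.
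To finish, add \eqref{eq:cost} and use $\rho/n\le\delta\rho^2+\delta^{-1}n^{-2}$ with a small constant $\delta$.
\end{proof}

\subsection{Growth of the margins}

The next lemma is deterministic.
Its constants do not depend on $T$.

\begin{lemma}[Margins]
\label{lem:margins}
Let $v$ be a $C^1$ path on $[0,T]$, with margins $u_\fG=\ip{v,\bar\bz_\fG}$ and $u_\fA=-\ip{v,\bar\bz_\fA}$.
Suppose that
\[
\dot v=f_\fG\bar\bz_\fG-f_\fA\bar\bz_\fA+\zeta,\qquad f_j\asymp\frac{\sigma'(u_j)}n,\qquad|v(0)|+\int_0^T|\zeta|\,dt\le C .
\]
Let $Q(t)=n^{-1}\int_0^t(\sigma'(u_\fG)+\sigma'(u_\fA))$.
Then, on $[0,T]$,
\[
u_j(t)=\log(1+t/n)+\cO(1),\qquad|v(t)|+Q(t)\le C+C\log(1+t/n).
\]
\end{lemma}

\begin{proof}
Let $S=u_\fG+u_\fA$ and $D=u_\fG-u_\fA$.
The $\bar\bz_j$ are unit vectors with inner product $\gamma$, so
\[
\dot S=(1-\gamma)(f_\fG+f_\fA)+\zeta_S,\qquad\dot D=(1+\gamma)(f_\fG-f_\fA)+\zeta_D,\qquad|\zeta_S|,|\zeta_D|\le2|\zeta| .
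\]
Recall from \eqref{eq:geometry} that $1-\gamma\ge c$.
Integrating the equations for $S$ and $v$ gives
\begin{equation}
S\ge cQ-C,\qquad|D|\le2|v|\le C(1+Q),\qquad\text{and hence}\qquad S\ge c|D|-C .
\label{eq:perceptron}
\end{equation}

\emph{The difference stays bounded.}
We have $\sigma'(x)\asymp e^{-|x|}$ and $u_\fG-|u_\fA|=\min\{S,D\}$, so $f_\fG/f_\fA\le Ce^{-\min\{S,D\}}$.
By \eqref{eq:perceptron}, there is a constant $K$ such that $D\ge K$ implies $f_\fG\le f_\fA$.
Symmetrically, $D\le-K$ implies $f_\fA\le f_\fG$.
Thus $\frac d{dt}|D|\le2|\zeta|$ whenever $|D|\ge K$, and so $|D|\le C$ on $[0,T]$.

\emph{The sum grows logarithmically.}
Now $u_j=S/2+\cO(1)$ and $S\ge-C$, so $f_j\asymp e^{-S/2}/n$.
The function $\tilde S=S-\int_0^t\zeta_S$ equals $S+\cO(1)$, and it satisfies $\frac d{dt}e^{\tilde S/2}\asymp1/n$.
Therefore $e^{S/2}\asymp1+t/n$.
This gives the margins, and \eqref{eq:perceptron} bounds $Q$ and $|v|$.
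\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage1}}

\begin{proof}
Set $B^2=2+\max_\cK|s(0)|^2$, and work on the event of Lemma~\ref{lem:gradients}.
Let $C_*$ be the constant $C$ in \eqref{eq:grad-s}, and set $c_0=1/C_*$.
Since $\sigma'$ is even, $Q(t)=n^{-1}\int_0^tq$.
Let $T$ be the first time at which
\[
t=c_0n^2,\qquad\text{or}\qquad|s|=B,\qquad\text{or}\qquad|v|+Q=\log^2n .
\]
For $t\le T$, integrating \eqref{eq:flow} and \eqref{eq:grad-s} gives the energy inequality
\begin{equation}
|s(t)|^2+c\int_0^t\rho^2\ \le\ |s(0)|^2+C_*\bigl(c_0+n^{-1/4}\log^2n\bigr)\ \le\ B^2-\tfrac12 .
\label{eq:energy}
\end{equation}
Hence $|s(T)|<B$, and \eqref{eq:grad-v} gives $\int_0^T|\zeta|\le C$.
Lemma~\ref{lem:margins} therefore applies, with $f_j=\iota\kappa_jq_j/n$ and perturbation $\iota\zeta$.
It yields $|v(T)|+Q(T)\le C\log n<\log^2n$.
So $T=c_0n^2$.

At this time, both margins equal $\log n+\cO(1)$, while $|\ip{s,\bar\bz_j}|\le B$.
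Thus $1-\bar w_{1\fG}$, $\bar w_{2\fG}$, $\bar w_{1\fA}$ and $1-\bar w_{2\fA}$ are all $\cO(1/n)$.
Finally, $|\theta_k|\le C\log n$, because $|v|\le C\log n$ and $\theta_1+\theta_2$ is bounded.
\end{proof}

\section{Attention-expert dynamics}
\label{app:experts}

\begin{proof}[Proof of Lemma~\ref{lem:stage2}]
Consider $\theta\in\Theta_n(C_1)$ and $\lambda$ in the rectangle $[-1,1]\times[\lambda_2(0),\Lambda]$.
Throughout this proof, $\ell$ refers to the alternative law at $\lambda_2$.
Set $\Phi=V_\fA(\lambda_2)/(n\ell)$.
By Lemma~\ref{lem:cov}(c),
\begin{equation}
-V_\fA'(\lambda_2)/n\asymp\Phi,\qquad\Phi\ge cn^{-2+\epsilon}/\ell\ge cn^{-3}.
\label{eq:signal}
\end{equation}
We claim that, with probability $1-\cO(1/n)$, uniformly over these parameters,
\begin{equation}
\partial_{\lambda_1}\Lm=\frac{V_\fG'(\lambda_1)+o(1)}{4n},\qquad
\partial_{\lambda_2}\Lm=\frac{V_\fA'(\lambda_2)}{4n}+o(\Phi).
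\label{eq:field}
\end{equation}
We have $\partial_{\lambda_k}\Lm=\Em F_k$, where $F_k=(\widehat\mu-\mu)w_kg_k'$.
Write $\Psi_k=\Psi(\lambda_k)$.
The expansions of $F_k$ below follow by multiplying the bounds in \eqref{eq:routed} and Lemma~\ref{lem:lin}.

\emph{First expert.}
Under $\fG$, we have $F_1=\Psi_1\Psi_1'+\cO_\prec(n^{-3/2})\prec1/n$.
Under $\fA$, we have $w_1\prec1/n$ and $g_1'\prec n^{-1/2}$, so $F_1\prec n^{-3/2}$.
Now \eqref{eq:Psi} and Lemma~\ref{lem:sample} give the first formula in \eqref{eq:field}.

\emph{Second expert, alternative tasks.}
Since $1/n\le Cn^{-\epsilon/2}\sqrt{V_\fA/n}$, we have $F_2=\Psi_2\Psi_2'+\cO_\prec(n^{-\epsilon/2}\Phi)\prec\Phi$.
Hence $\E_\fA F_2=V_\fA'(\lambda_2)/(2n)+o(\Phi)$.

\emph{Second expert, Gaussian tasks.}
The derivative $h'(\bxi,\lambda)$ is the variance of the $\xi_i$ under the weights $\pi_i=e^{\lambda\xi_i}/\sum_le^{\lambda\xi_l}$.
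The difference $\lambda\xi_i-\log\pi_i$ does not depend on $i$, so
\begin{equation}
0\le\lambda^2h'(\bxi,\lambda)\le\sum_i\pi_i\log^2\pi_i\le C\log^2n .
\label{eq:tiltvar}
\end{equation}
For the last step, the terms with $\pi_i\ge n^{-2}$ contribute at most $4\log^2n$, and each other term is at most $C\sqrt{\pi_i}\le C/n$.
Since $g_2'=\frac12(h'(\bxi,\lambda_2)-h'(\bxi,-\lambda_2))$ and $\lambda_2\ge c\ell$, we get $g_2'\prec\ell^{-2}$.
Under $\fG$, therefore,
\begin{equation}
F_2=\bar w_{2\fG}\Psi_1g_2'+\cO_\prec(n^{-2}\ell^{-2})\prec n^{-3/2}\ell^{-2}.
\label{eq:leak}
\end{equation}
For the uniform alternative, $\Phi\asymp n^{-1}\ell^{-2}$, so $\E_\fG F_2=o(\Phi)$.

For the mixture we need a cancellation.
Deleting $\xi_1$ changes the weights by $\pi_1$ in total variation, so it changes $h'$ by at most $CR^2\pi_1$.
After the deletion, $h'$ is independent of the centered variable $\psi_{\lambda_1}(\xi_1)$.
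Using exchangeability twice, we obtain for every $\lambda$
\begin{align*}
|\E_\fG[\Psi_1h']|=|\E_\fG[\psi_{\lambda_1}(\xi_1)h']|
&\le C\,\E_\fG\bigl[R^2\pi_1|\psi_{\lambda_1}(\xi_1)|\bigr]\\
&=\frac Cn\E_\fG\Bigl[R^2\sum_i\pi_i|\psi_{\lambda_1}(\xi_i)|\Bigr]\prec\frac1n .
\end{align*}
The last step bounds the sum by $\max_i|\psi_{\lambda_1}(\xi_i)|\prec1$.
So \eqref{eq:leak} gives $\E_\fG F_2\prec n^{-2}$, and again $\E_\fG F_2=o(\Phi)$ by \eqref{eq:signal}.

For both alternatives, Lemma~\ref{lem:sample} and \eqref{eq:signal} give
\[
|\Em F_2-\E F_2|\le n^{-1/2}\Phi+n^{-2}\ell^{-2}+n^{-4}=o(\Phi).
\]
This completes the proof of \eqref{eq:field}.

\emph{The flow.}
By Lemma~\ref{lem:cov}(a), $V_\fG'$ is odd and $V_\fG'(\lambda)\ge6\lambda^3$ for $\lambda\ge0$.
For each fixed $\delta\in(0,1)$ and large $n$, \eqref{eq:signal} and \eqref{eq:field} thus give
\[
\dot\lambda_2\asymp\frac{V_\fA(\lambda_2)}{n\ell},\qquad\text{and}\qquad
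\frac d{dt}|\lambda_1|\le-\frac{\delta^3}n\quad\text{when }\delta\le|\lambda_1|\le1 .
\]
The flow can therefore leave the rectangle only through $\lambda_2=\Lambda$.
It does so after a time of order $n\int_{\lambda_2(0)}^\Lambda(\ell/V_\fA)\,d\lambda$.
This is of order $n\Lambda^3=n^{4-3\epsilon}$ for the uniform law and $ne^{4a_n\Lambda}=n/\sigma_n^2$ for the mixture.
Both exceed $n/\delta^3$ for large $n$, so $|\lambda_1(t_\lambda)|\le\delta$.
Since $\delta$ was arbitrary, $\lambda_1(t_\lambda)=o(1)$.
\end{proof}

\section{Expert covariance}
\label{app:cov}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
\emph{Gaussian law and mixture.}
Write $\xi_1=a_n\varsigma+\sigma_nW$, with $\varsigma$ a random sign and $W$ an independent standard Gaussian.
The Gaussian law is the case $(a_n,\sigma_n)=(0,1)$.
With $E_\pm(\lambda)=\exp(\pm\sigma_n\lambda W-\sigma_n^2\lambda^2/2)$,
\begin{equation}
\frac{e^{\lambda\xi_1}}{M_j(\lambda)}=\bigl(1+\varsigma\tanh(a_n\lambda)\bigr)E_+,\qquad
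\frac{\sinh(\lambda\xi_1)}{M_j(\lambda)}=\frac{E_+-E_-}2+\varsigma\tanh(a_n\lambda)\frac{E_++E_-}2 .
\label{eq:mix}
\end{equation}
The product $E_\pm(a)E_\pm(b)$ has mean $e^{\sigma_n^2ab}$, and $E_\pm(a)E_\mp(b)$ has mean $e^{-\sigma_n^2ab}$.
Hence
\[
\Sigma_j(a,b)=\partial_a\partial_b\bigl[\sinh(\sigma_n^2ab)+\cosh(\sigma_n^2ab)\tanh(a_na)\tanh(a_nb)\bigr].
\]
In particular, $\Sigma_\fG(a,b)=\cosh(ab)+ab\sinh(ab)$, which is strictly increasing in $b>0$ for $a>0$.
This proves (a) and, by compactness of $\cK$, the Gaussian half of (b).

For the mixture, $\Lambda\to\infty$ and $\sigma_n\Lambda^2\to0$.
Replace $\sinh(\sigma_n^2ab)$ by $\sigma_n^2ab$ and $\cosh(\sigma_n^2ab)$ by $1$.
On $[0,\Lambda]^2$, this changes the bracket and its derivatives up to order three by $\cO(\sigma_n^4\Lambda^4)=o(\sigma_n^2)$.
Therefore
\begin{align*}
\Sigma_\fM(a,b)&=a_n^2\sech^2(a_na)\sech^2(a_nb)+\sigma_n^2+o(\sigma_n^2),\\
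V_\fM'(\lambda)&=-4a_n^3\sech^4(a_n\lambda)\tanh(a_n\lambda)+o(\sigma_n^2).
\end{align*}
On $[0,1]^2$, $\Sigma_\fM$ converges uniformly to $\sech^2(a)\sech^2(b)$, which is strictly decreasing in $b$.
This gives (b).
Part (c) follows because $\sech^4(a_n\lambda)\asymp e^{-4a_n\lambda}\ge\sigma_n^2\ge n^{-1+\epsilon}$ and $\tanh(a_n\lambda)\ge c$ on $[\lambda_2(0),\Lambda]$.

\emph{Uniform law.}
Let $\nu_k=k\pi/\sqrt3$ for $k\ge1$.
The functions $\sqrt2\sin(\nu_kx)$ form an orthonormal basis of the odd functions in $L^2(Q_\fU)$.
Here $M_\fU(\lambda)=\sinh(\sqrt3\lambda)/(\sqrt3\lambda)$.
Two integrations by parts show that $\sinh(\lambda x)/M_\fU(\lambda)$ has coefficients $(-1)^{k+1}\sqrt2\,\lambda\nu_k/(\nu_k^2+\lambda^2)$.
Differentiating in $\lambda$ and applying Parseval's identity,
\[
\Sigma_\fU(a,b)=2\sum_{k\ge1}\chi_k(a)\chi_k(b),\qquad
\chi_k(\lambda)=\frac{\nu_k(\nu_k^2-\lambda^2)}{(\nu_k^2+\lambda^2)^2}.
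\]
Since $\nu_k>1$, every $\chi_k$ is positive and strictly decreasing on $[0,1]$.
With compactness of $\cK$, this proves (b).

For (c), Parseval's identity applied to $V_\fU'=2\E_\fU[\psi_\lambda\,\partial_\lambda\psi_\lambda]$ gives
\[
-V_\fU'(\lambda)=-4\sum_k\chi_k\chi_k'=\frac8{\lambda^3}\sum_kJ(x_k),\qquad
x_k=\frac{\nu_k^2}{\lambda^2},\quad J(x)=\frac{x(x-1)(3x-1)}{(1+x)^5}.
\]
The $k$th term is negative only if $1/3<x_k<1$.
We pair such a term with the one of index $2k$, for which $x_{2k}=4x_k$.
For $1/3<x<1$,
\[
J(4x)\ge6\,\frac{x(3x-1)}{(1+4x)^4},\qquad-J(x)\le\frac{16}3\,\frac{x(3x-1)}{(1+4x)^4}.
\]
The first inequality uses $4x-1\ge\frac32(3x-1)$ and $12x-1\ge1+4x$.
The second is the arithmetic--geometric mean inequality $6(1-x)(1+4x)^4\le(2+2x)^5$.
So the negative terms cancel at most $8/9$ of the sum of the positive terms.

For $\lambda\ge c$, the positive terms have sum of order $\lambda$.
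Indeed, those with $x_k\ge2$ are of order $(\lambda/k)^4$ and begin at an index of order $\lambda$, and the remaining $\cO(\lambda)$ terms are bounded.
Hence $-V_\fU'(\lambda)\asymp\lambda^{-2}$ on $[c,\infty)$.
Since $\chi_k^2\le1/(\nu_k^2+\lambda^2)$, we have $V_\fU(\lambda)\to0$ as $\lambda\to\infty$.
Integration gives $V_\fU(\lambda)\asymp1/\lambda$, and (c) follows.
\end{proof}

\section{Concentration bounds}
\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $Y_\lambda(x)=e^{\lambda x}/M_j(\lambda)$.
We first show that, in both ranges of $\lambda$,
\begin{equation}
\|\partial_\lambda^kY_{\lambda}(\xi_1)\|_p\le C_p\,\ell^{1-k-1/p},\qquad k=0,1,2 .
\label{eq:Y}
\end{equation}
For bounded $\lambda$, this follows from $M_j\ge1$ and the uniformly sub-Gaussian tails of $Q_j$.
For the uniform law and $\lambda\ge1$, put $t=\sqrt3-x$.
Then $Y_\lambda=2\sqrt3\lambda e^{-\lambda t}/(1-e^{-2\sqrt3\lambda})$, so $|\partial_\lambda^kY_\lambda|\le C\lambda^{1-k}(1+\lambda t)^ke^{-\lambda t}$.
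Integration in $t$ gives \eqref{eq:Y}.
For the mixture, $\sigma_n\Lambda\le1$, so $E_\pm$ has bounded moments and its first two derivatives have $L^p$ norm at most $C_p\sigma_n$.
Thus
\begin{equation}
\|\partial_\lambda^k(E_\pm-1)\|_p\le C_p\sigma_n\Lambda,\qquad k=0,1,2,
\label{eq:E}
\end{equation}
and \eqref{eq:Y} follows from \eqref{eq:mix}.

Let $Z(\lambda)=n^{-1}\sum_iY_\lambda(\xi_i)-1$.
This average and its derivatives are centered.
By \eqref{eq:rosenthal}, \eqref{eq:Y} and $\ell\le n$,
\begin{equation}
\|Z^{(k)}\|_p\le C_p\,\ell^{-k}\sqrt{\ell/n},\qquad k=0,1,2 .
\label{eq:Z}
\end{equation}
The centered head $H(\lambda)=h(\bxi,\lambda)-m_j(\lambda)$ is the derivative of $\log(1+Z)$.
Hence
\[
(1+Z)H=Z',\qquad(1+Z)H'=Z''-Z'H .
\]
Since $Z\prec n^{-\epsilon/2}$, the event $\{|Z|>1/2\}$ is negligible.
Also $|H|+|H'|\le CR^2\prec1$, because $m_j$ and $m_j'$ are bounded in both ranges.
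The two identities therefore give $H\prec(n\ell)^{-1/2}$ and $H'\prec(n\ell^3)^{-1/2}$.
Substituting these bounds back into them,
\[
H-Z'=-ZH\prec\frac1n,\qquad H'-Z''=-Z'H-ZH'\prec\frac1{n\ell}.
\]
By symmetry of $Q_j$, the same estimates hold at $-\lambda$, and $m_j$ is odd.
Thus $g(\bxi,\lambda)=\frac12(H(\lambda)+H(-\lambda))$ and $\Psi(\lambda)=\frac12(Z'(\lambda)+Z'(-\lambda))$, which proves (c).
The bound on $H$, \eqref{eq:Y} and \eqref{eq:Z} prove (a).
They also prove (b) for the uniform law, where $V_\fU\asymp1/\ell$.

For the mixture, the first two derivatives of $\tanh(a_n\lambda)$ are $\cO(e^{-2a_n\lambda})$.
By \eqref{eq:mix} and \eqref{eq:E},
\[
\|\psi_\lambda(\xi_1)\|_p+\|\partial_\lambda\psi_\lambda(\xi_1)\|_p\le C_p\bigl(e^{-2a_n\lambda}+\sigma_n\Lambda\bigr).
\]
Since $\sigma_n\le e^{-2a_n\lambda}\asymp\sqrt{V_\fM}$ and $\Lambda\le\log n$, part (b) follows from \eqref{eq:rosenthal}.
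\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Nonzero vectors satisfy $\bigl|x/|x|-\bar x/|\bar x|\bigr|\le2|x-\bar x|/|\bar x|$.
So Lemma~\ref{lem:lin}(a) and \eqref{eq:geometry} give $\bz-\bar\bz_j\prec n^{-1/2}$.
Hence $\Delta=\ip{u,\bz-\bar\bz_j}\prec n^{-1/2}$, and $\{|\Delta|>1/2\}$ is negligible.
Outside this event, use $|f'|\le\sigma'$ and $|(\log\sigma')'|\le1$.
The mean value theorem bounds the difference in the lemma by $2|\Delta|\sigma'(\ip{u,\bar\bz_j})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By \eqref{eq:rosenthal}, $\|\Em F-\E F\|_p\le C_pn^{-1/2-\epsilon/4}\|F\|_p$ at each $\vartheta$.
By Markov's inequality, the bound
\[
|\Em F-\E F|\le n^{-1/2-\epsilon/8}\|F\|_p
\]
fails with probability at most $(C_pn^{-\epsilon/8})^p$.
A grid of spacing $n^{-8}$ in the cube has at most $(3n^9)^N$ points.
For a large fixed $p$, the bound therefore holds on the whole grid with probability at least $1-1/n$.

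The Lipschitz constant $L=CnR^4$ satisfies $\|L\|_p\le n^2$, so $\Em L\le n^3$ with probability at least $1-1/n$.
On this event, $\Em F$, $\E F$ and $\|F\|_p$ are all $n^3$-Lipschitz in $\vartheta$.
The bound then extends to the whole cube with an added term $Cn^{-5}$.
On the given subset, $\|F\|_p\le n^{\epsilon/8}\Phi+n^{-5}$, which completes the proof.
\end{proof}

\end{document}
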